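\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J}
\newcommand{\D}{\mathcal D}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\smallskip\noindent Step #1: \textit{#2.}}
\allowdisplaybreaks

\begin{document}
\title[Optimal Control of the Landau-Lifshitz-Gilbert Equation]{Optimal Control of the 2D Landau-Lifshitz-Gilbert Equation: the Sharp Threshold for Regular States and Data of Arbitrary Size}
\author{Claude}
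\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal control of the Landau-Lifshitz-Gilbert equation on a smooth bounded planar domain, with Neumann boundary condition, unit material constants, $H^2$ initial data $m_0$ and an applied field $u\in L^2(0,T;H^1)$. Patnaik and Sakthivel obtained a regular state, an optimal control and a first-order condition when $\|\nabla m_0\|_{L^2}^2+\|u\|_{L^2L^2}^2$ is small. We replace smallness by the bound $8\pi$. This constant is sharp, on every domain for global regularity and on the disc for the existence of a regular optimal pair. For data of any size we minimize the same cost over weak solutions that satisfy a local energy inequality. An optimal pair then always exists, and its state has finitely many singular points at each time. It satisfies a first-order optimality system, with test fields that are constant in space near the singular set. The multiplier of the cost can be taken equal to one for almost every bound on the controls.
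\end{abstract}
\maketitle

\section{Introduction}
The magnetization of a ferromagnet below the Curie temperature is a unit vector field whose motion is described by the Landau-Lifshitz-Gilbert (LLG) equation. Steering this field cheaply by an applied magnetic field is a basic task in magnetic recording.

Let $\Omega\subset\R^2$ be a smooth bounded domain with outer normal $\eta$, and let $\Omega_T=\Omega\times(0,T)$. As in \cite{PS1}, the effective field consists of the exchange field and the applied field $u$, and the damping and gyromagnetic constants equal one. Given $m_d\in L^2(\Omega_T)$, $m_\Omega\in L^2(\Omega)$ and $E\in(0,\infty]$, we minimize
\begin{equation}\label{CF}
\J(m,u)=\frac12\int_{\Omega_T}|m-m_d|^2+\frac12\int_\Omega|m(T)-m_\Omega|^2+\frac12\int_{\Omega_T}\big(|u|^2+|\nabla u|^2\big)
\end{equation}
subject to $\|u\|^2_{L^2(\Omega_T)}\le E$ and
\begin{equation}\label{LLG}
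\begin{cases}
m_t=m\times(\Delta m+u)-m\times(m\times(\Delta m+u))&\text{in }\Omega_T,\\
\p_\eta m=0\ \text{ on }\p\Omega\times(0,T),\qquad m(0)=m_0.
\end{cases}
\end{equation}
Unless stated otherwise, the initial data satisfy
\begin{equation}\label{IC}
m_0\in H^2(\Omega),\qquad \p_\eta m_0=0,\qquad |m_0|=1.
\end{equation}
The size of the data is measured by
$$\Lambda=\|\nabla m_0\|^2_{L^2(\Omega)}+\|u\|^2_{L^2(\Omega_T)}.$$

Weak solutions of the LLG equation were constructed in \cite{AS} and small regular solutions in \cite{CF}. Optimal control in one dimension is treated in \cite{DKPS}. In two dimensions, Patnaik and Sakthivel \cite{PS1} proved global regularity, the existence of an optimal control and a first-order condition when $\Lambda\le1/(16C^*)$, where $C^*$ is an interpolation constant of $\Omega$. In \cite{PS2} they avoided smallness by changing the cost. The tracking term there is the $L^4(\Omega_T)$ norm of $\nabla(m-m_d)$, which is infinite on singular states, and a regular admissible pair is assumed to exist. For the cost \eqref{CF} we know of no existence result or optimality system for data of arbitrary size.

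Without control, the role of $8\pi$, the value of $\int|\nabla m|^2$ for a harmonic sphere of degree one, is classical \cite{St,GH,Ha}. Bubbling under the Neumann condition is discussed in \cite{KMMS}. In the whole plane, global regularity holds for $\int|\nabla m_0|^2<8\pi$, and below $16\pi$ in degree zero; see \cite{CH}. Blow-up solutions in the plane were constructed in \cite{XZ,WZZ}. On a disc, blow-up was predicted by formal and numerical arguments in \cite{BW}.

Our contributions are as follows.

{\bf Data of arbitrary size.} We keep the cost and the controls, and admit as states the weak solutions that satisfy a local energy inequality with a defect measure. We call them dissipative. They agree with the regular solution as long as it exists, and they have finitely many singular points at each time. In this class an optimal pair always exists, and every optimal pair satisfies a first-order system (Theorems \ref{GLOBAL}--\ref{FOOC}). No control-to-state map is available here. Instead we rotate the state by a field of rotations and compute the control that produces the rotated state. Such rotations leave the energy defect unchanged, so they are admissible variations.

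{\bf The sharp threshold.} For $\Lambda\le8\pi$, the endpoint included, there are no singular points. Hence the three global results of \cite{PS1} hold under this bound on every domain, with a non-explicit a priori estimate. Above $8\pi$, global regularity fails on every domain. On the disc, for suitable times and targets, the problem over regular states then has no solution (Theorem \ref{SHARP}). So some relaxation cannot be avoided. The example rests on a short proof of blow-up for the Neumann problem without control.

Several tools are borrowed. The concentration analysis and the restarting of solutions follow Struwe \cite{St}, and defect measures for such flows appear in \cite{LW}. Lemma \ref{PAR} uses Meyers' perturbation argument \cite{Me}, and we normalize the multiplier by Clarke's calmness argument \cite{Cl}. The variable $Q$ in Section \ref{SSH} is used in \cite{GKT}. The idea of detecting blow-up topologically in a one-parameter family comes from \cite{BW}.

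Section 2 contains the notation and the main results. Section 3 treats the state equation, Section 4 the existence of optimal controls, Section 5 the optimality conditions, and Section 6 sharpness.

\section{Function Spaces and Main Results}
\subsection{Function Spaces and Inequalities}
We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $L^pX$ for $L^p(0,T;X)$, and $D_r(x)$ for open discs. The index $j=1,2$ is summed when repeated. Put
$$\U=L^2H^1(\Omega),\qquad \M=\{m\in L^2H^3(\Omega): m_t\in\U\}\subset C([0,T];H^2(\Omega)).$$
A \emph{regular solution} is an $\Sp$-valued solution of \eqref{LLG} in $\M$. Define
$$P_mv=v-(m\cdot v)m,\qquad A_mv=v+m\times v,\qquad B_mv=P_mv+m\times v.$$
The equation reads $m_t=B_m(\Delta m+u)$. With $\tau=\Delta m+|\nabla m|^2m$, it is equivalent to each of
\begin{equation}\label{EQ}
m_t=A_m\tau+B_mu,\qquad \tau=\tfrac12(m_t-m\times m_t)-P_mu.
\end{equation}
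We often use $|\nabla m|^2=-m\cdot\Delta m\le|\Delta m|$ and Ladyzhenskaya's inequality $\|v\|_{L^4}^2\le C\|v\|\|v\|_{H^1}$. We quote the following facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \cite[Theorem 2.1 and proof of Theorem 2.2]{PS1} For $m_0$ as in \eqref{IC} and $u\in\U$, there is a unique regular solution on some interval $[0,T']$. Regular solutions satisfy
\begin{equation}\label{H2}
\tfrac d{dt}\|\Delta m\|^2+\|\nabla\Delta m\|^2\le C\big(\|\nabla m\|^2\|\Delta m\|^2+\|u\|_{H^1}^2\big)\big(1+\|\Delta m\|^2\big).
\end{equation}
\item \cite[Theorem 5.2 and Section 5.1]{PS1} For a regular solution $m$, the adjoint system
\begin{equation}\label{AP}
\begin{cases}
-\phi_t-\Delta\phi=\Delta(\phi\times m)+(\Delta m+u)\times\phi-2\p_j((m\cdot\phi)\p_jm)+|\nabla m|^2\phi\\
\hspace{1in}+(\phi\times m)\times u+\phi\times(m\times u)+m-m_d,\\
\p_\eta\phi=0,\qquad\phi(T)=m(T)-m_\Omega
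\end{cases}
\end{equation}
has a unique weak solution $\phi\in\U$ with $\phi_t\in\U^*$. Let $z\in\M$, with $z(0)=0$ and $\p_\eta z=0$, solve the linearization of the first equation in \eqref{EQ} for the control increment $h\in\U$. Then
$$\int_{\Omega_T}\phi\cdot B_mh=\int_{\Omega_T}(m-m_d)\cdot z+\int_\Omega(m(T)-m_\Omega)\cdot z(T).$$
The proofs in \cite{PS1} use only $m\in\M$, $|m|=1$ and $u\in\U$.
\item \cite[Theorem 1.1]{ST} On a disc, an $H^1$ weak solution of $-\Delta n=\omega\cdot\nabla n+f$, with $\omega\in L^2$ antisymmetric and $f\in L^p$, $1<p<2$, belongs to $W^{2,p}_{loc}$.
\item A nonconstant harmonic map $n:\R^2\to\Sp$ of finite energy extends to the sphere \cite{SaU}. It is holomorphic or antiholomorphic, so its degree $d$ is nonzero and $\int|\nabla n|^2=8\pi|d|$.
\item \cite{ScU} $C^\infty(\Ob;\Sp)$ is dense in $H^1(\Omega;\Sp)$. Composing with smooth, uniformly Lipschitz maps that collapse a thin collar onto $\p\Omega$, we see that maps satisfying \eqref{IC} are dense too. The same composition gives cut-off functions with $\p_\eta\chi=0$.
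\end{enumerate}

In the next two definitions $m_0$ may be any element of $H^1(\Omega;\Sp)$, and $u\in\U$.
\begin{Def}
A \emph{weak solution} is a map $m\in L^\infty H^1\cap H^1(0,T;L^2)$ with $|m|=1$ and $m(0)=m_0$ such that the field $\tau$ defined by the second formula in \eqref{EQ} satisfies, for a.e.\ $t$,
\begin{equation}\label{WF}
\int_\Omega(m\times\tau)\cdot\xi+\int_\Omega(m\times\p_jm)\cdot\p_j\xi=0\qquad\forall\,\xi\in H^1(\Omega).
\end{equation}
A point of $\Ob\times[0,T]$ is \emph{regular} if $\chi m\in\M$ for some smooth $\chi$ equal to one near it. The other points form the closed \emph{singular set} $\Sigma$, with time slices $\Sigma_t$.
\end{Def}
This is the usual weak formulation \cite{AS}. A weak solution is weakly continuous in $H^1$. For smooth $\theta$ on $\Ob\times[0,T]$ and $s\le t$ we put
$$\D_m(\theta;s,t)=\Big[\int_\Omega\theta|\nabla m|^2\Big]_s^t+\int_s^t\!\!\int_\Omega\big(2\theta\,\tau\cdot m_t+2\p_j\theta\,\p_jm\cdot m_t-\theta_t|\nabla m|^2\big).$$
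Integration by parts gives $\D_m(\theta;s,t)=0$ if the support of $\theta$ misses $\Sigma$.

\begin{Def}
A weak solution is \emph{dissipative} if there is a bounded, weakly measurable family $(\nu_t)_{0\le t\le T}$ of nonnegative Radon measures on $\Ob$, with $\nu_0=0$, such that
\begin{equation}\label{DI}
\D_m(\varphi^2;s,t)+\nu_t(\varphi^2)-\nu_s(\varphi^2)\le4\int_s^t\nu_{t'}(|\nabla\varphi|^2)\,dt'
\end{equation}
for all $\varphi\in C^\infty(\Ob)$ and $0\le s\le t\le T$. Here $\nu(g)=\int g\,d\nu$.
\end{Def}
Regular solutions are dissipative with $\nu=0$, and their weak limits are dissipative by Lemma \ref{COMP}. The measure $\nu_t$ records concentrated energy. This energy may be discarded, as in \cite{St}, or released later, as in \cite{To}.

\subsection{Main Results}
\begin{Thm}[Global Existence]\label{GLOBAL}
Let $m_0$ satisfy \eqref{IC} and let $u\in\U$.
\begin{enumerate}[label=(\roman*)]
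\item There is a dissipative solution on $[0,T]$. Every dissipative solution agrees with the regular solution as long as the latter exists.
\item For every dissipative solution, $\Sigma_t\ne\emptyset$ implies $\#\Sigma_t<\Lambda/8\pi$. The set of such times is closed and nowhere dense.
\item If $\Lambda\le8\pi$, the dissipative solution is unique and regular on $[0,T]$. Its norm in $\M$ is bounded in terms of $\Omega$, $T$ and upper bounds for $\|m_0\|_{H^2}$ and $\|u\|_\U$.
\end{enumerate}
\end{Thm}

Let $\U_{ad}=\{u\in\U:\|u\|^2_{L^2(\Omega_T)}\le E\}$. We denote by (OCP) the problem of minimizing $\J(m,u)$ over $u\in\U_{ad}$ and regular solutions $m$, which is the problem of \cite{PS1}. We denote by (DOCP) the same problem over dissipative solutions.

\begin{Thm}[Existence of Optimal Control]\label{EOC}
For every $m_0$ satisfying \eqref{IC}, all targets and every $E\in(0,\infty]$, problem (DOCP) has a solution. If $\|\nabla m_0\|^2+E\le8\pi$, the two problems coincide, so (OCP) has a solution.
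\end{Thm}

For an admissible pair $(m,u)$ of (DOCP), let $\mathcal X$ be the space of smooth fields $\xi:\Ob\times[0,T]\to\R^3$ with $\xi(0)=0$, $\p_\eta\xi=0$, and $\nabla\xi=0$ in a neighbourhood of $\Sigma$. The fields need not vanish on $\Sigma$. Define
\begin{align*}
\mathcal L\xi&=\xi\times u+\tfrac12(\xi_t\times m-\xi_t)-2\p_j\xi\times\p_jm-\Delta\xi\times m\ \in\U,\\
\ell(\xi)&=\int_{\Omega_T}(m-m_d)\cdot(\xi\times m)+\int_\Omega(m(T)-m_\Omega)\cdot(\xi\times m)(T).
\end{align*}
We shall see that $\xi\times m$ solves the linearized equation with control increment $\mathcal L\xi$. Thus \eqref{ADJ} below is the adjoint equation in transposed form.

\begin{Thm}[First-Order Conditions]\label{FOOC}
Let $(m,u)$ solve (DOCP). There are $\psi\in\U^*$ and numbers $\lambda_0\in\{0,1\}$, $\lambda_1\ge0$, not both zero, with $\lambda_1=0$ unless $\|u\|^2_{L^2(\Omega_T)}=E$, such that
\begin{align}
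\langle\psi,\mathcal L\xi+\sigma m\rangle&=\lambda_0\,\ell(\xi)&&\forall\,\xi\in\mathcal X,\ \sigma\in C^\infty(\Ob\times[0,T];\R),\label{ADJ}\\
\lambda_0(u,h)_\U+\lambda_1(u,h)_{L^2(\Omega_T)}+\langle\psi,h\rangle&=0&&\forall\,h\in\U.\label{GRAD}
\end{align}
In particular,
\begin{equation}\label{VI}
\lambda_0(u,v-u)_\U+\langle\psi,v-u\rangle\ge0\qquad\forall\,v\in\U_{ad}.
\end{equation}
Moreover:
\begin{enumerate}[label=(\roman*)]
\item One can take $\lambda_0=1$ for every $E\in(0,\infty]$ outside a bounded null set that depends only on $\Omega,T,m_0,m_d,m_\Omega$.
\item Outside $\Sigma$ we have $\psi=\phi\times m+m\times(\phi\times m)$, with $\phi$ locally of class $L^2H^1$.
\item If $\Sigma=\emptyset$, and so in particular if $\|\nabla m_0\|^2+E\le8\pi$, then $\lambda_0=1$ and $\phi$ can be taken to be the solution of \eqref{AP}. Then \eqref{VI} is the variational inequality of \cite[Theorem 2.4]{PS1}.
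\end{enumerate}
\end{Thm}

\begin{Thm}[Sharpness]\label{SHARP}
Let $\eps>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Omega$ be the unit disc and $T_0>0$. There are a time $T\le T_0$, smooth data $m_0$ satisfying \eqref{IC} with $\|\nabla m_0\|^2<8\pi+\eps$, and $\Sp$-valued targets with the following properties for every $E\in(0,\infty]$. The infimum in (OCP) is zero and is not attained. Problem (DOCP) has a unique solution, and its state is singular.
\item For every $\Omega$ and $T$ there are $m_0$ satisfying \eqref{IC} and $u\in\U$, with $\Lambda<8\pi+\eps$, for which \eqref{LLG} has no regular solution on $[0,T]$.
\end{enumerate}
\end{Thm}

\begin{Rem}
We do not assert that dissipative solutions are unique after a singular time, or that (OCP) and (DOCP) have the same value for all large data.
\end{Rem}

\section{Local and Global Solvability of the Direct Problem}
\subsection{Energy Inequalities and Compactness}
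For a dissipative solution put $\mu_t=|\nabla m(t)|^2dx+\nu_t$. By \eqref{EQ}, $2\tau\cdot m_t=|m_t-u|^2-|u|^2$. Hence \eqref{DI} with $\varphi=1$ gives
\begin{equation}\label{E1}
\mu_t(\Ob)+\int_0^t\|m_t-u\|^2\le\Lambda.
\end{equation}
For general $\varphi$ put $X=\p_j\varphi\,\p_jm$. Since $-2\varphi^2\tau\cdot m_t-4\varphi X\cdot m_t\le|\varphi u-2X|^2$, we get
\begin{equation}\label{E2}
\mu_t(\varphi^2)\le\mu_s(\varphi^2)+\int_s^t\big(2\|\varphi u\|^2+8\mu_{t'}(|\nabla\varphi|^2)\big)\,dt'.
\end{equation}
Taking a cut-off function and using $H^1\subset L^4$, we obtain for $s\le t$
\begin{equation}\label{E3}
\mu_t(D_r(x))\le\mu_s(D_{2r}(x))+Cr\|u\|_\U^2+C\Lambda\,(t-s)/r^2.
\end{equation}

\begin{Lem}\label{COMP}
Let $m_n$ be dissipative solutions with $m_n(0)\to m_0$ in $H^1$ and controls $u_n\rightharpoonup u$ in $\U$. Then there is a dissipative solution $m$ with data $(m_0,u)$ such that, along a subsequence, $m_n\to m$ in $C([0,T];L^2)$ and $\mu^n_t\rightharpoonup\mu_t$ for every $t$.
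\end{Lem}
\begin{proof}
By \eqref{E1}, a subsequence converges in $C([0,T];L^2)$, weakly in $H^1(\Omega_T)$, and weakly in $H^1(\Omega)$ at each time. Then $\tau_n\rightharpoonup\tau$ in $L^2(\Omega_T)$, and the limit is a weak solution. By \eqref{E2}, the functions $t\mapsto\mu_t^n(\varphi^2)$ have uniformly bounded variation. Helly's theorem and a diagonal argument give $\mu^n_t\rightharpoonup\mu_t$ for all $t$. Put $\nu_t=\mu_t-|\nabla m(t)|^2dx$. Then $\nu_t\ge0$ and $\nu_0=0$.

Let $Y=\p_1\varphi\,\p_2m-\p_2\varphi\,\p_1m$, so that $|X|^2+|Y|^2=|\nabla\varphi|^2|\nabla m|^2$. By \eqref{EQ} and $|A_m\tau|^2=2|\tau|^2$, inequality \eqref{DI} is the same as
$$\big[\mu_{t'}(\varphi^2)\big]_s^t+\int_s^t\!\!\int_\Omega\Big(|\varphi A_m\tau+2X|^2+4|Y|^2+2\varphi(\varphi\tau+2X)\cdot B_mu\Big)\le4\int_s^t\mu_{t'}(|\nabla\varphi|^2)\,dt'.$$
The terms with $\mu$ converge, and the two squares are lower semicontinuous. It remains to pass to the limit in the term with $u$.

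Let $W=W^{1,3/2}(\Omega)$, so that $L^2$ embeds compactly in $W^*$. The fields $B_{m_n}u_n$ and $m_n\times B_{m_n}u_n$ are bounded in $L^2W$ and converge weakly there to the corresponding fields of $(m,u)$. We have $X_n\to X$ in $W^*$ at each time, hence in $L^2W^*$. By \eqref{WF}, $m_n\times\tau_n\to m\times\tau$ in $L^2(H^2)^*$. This sequence is bounded in $L^2L^2$, so Ehrling's lemma gives convergence in $L^2W^*$. Since $\tau\cdot B_mu=(m\times\tau)\cdot(m\times B_mu)$, the term converges.
\end{proof}

\subsection{Local Regularity}
Near a boundary point we map $\Omega$ conformally onto a half-disc and extend all fields evenly. The Dirichlet integral is invariant under this change of variables. The Laplacian is multiplied by a positive factor $\gamma$, which is Lipschitz after reflection. At interior points $\gamma$ is constant.

\begin{Lem}\label{ELL}
Let $n\in H^1(\Omega;\Sp)$ and $\tau\in L^2(\Omega)$, with $\tau\cdot n=0$, satisfy \eqref{WF}. Then $n\in H^2(\Omega)$, $\p_\eta n=0$ and $\Delta n+|\nabla n|^2n=\tau$. If $G$ is relatively open in $\Ob$, $K\subset G$ is compact and $\int_G|\nabla n|^2\le8\pi-\delta$ with $\delta>0$, then
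$$\|\nabla^2n\|_{L^2(K)}\le C(K,G,\delta)\big(\|\tau\|_{L^2(G)}+\|\nabla n\|_{L^2(G)}\big).$$
\end{Lem}
\begin{proof}
Testing \eqref{WF} with $n\times\zeta$ shows that $n$ is a weak solution of this Neumann problem. In a chart $D_2=D_2(0)$ we therefore have $\Delta n+|\nabla n|^2n=f\in L^2$. By (F3), with $\omega^{ab}=n^a\nabla n^b-n^b\nabla n^a$, we get $\nabla n\in L^4_{loc}$ and so $n\in H^2_{loc}$. This proves the first statement.

As in \cite{St}, Ladyzhenskaya's inequality and a cut-off give $\eps_0>0$ such that
\begin{equation}\label{EPS}
\int_{D_\rho(y)}|\nabla n|^2\le\eps_0\quad\Longrightarrow\quad\int_{D_{\rho/2}(y)}|\nabla^2n|^2\le C\int_{D_\rho(y)}\big(|f|^2+\rho^{-2}|\nabla n|^2\big).
\end{equation}
Cover $K$ by charts inside $G$. In each chart, either the energy is at most $8\pi-\delta$, or $n$ is even about a line and this bound holds on each side. For $|y|\le1$, let $\rho(y)$ be the largest $\rho\le1$ for which the hypothesis in \eqref{EPS} holds. Put $w(y)=\min\{1-|y|,\|f\|_{L^2(D_2)}^{-1}\}$. Both functions are $1$-Lipschitz. We claim that $w\le C(\delta)\rho$.

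Otherwise there are maps $n_k$ and maximum points $y_k$ of $w/\rho$ at which $w/\rho\to\infty$. Rescale about $y_k$ by $\rho(y_k)$. The right-hand sides tend to zero in $L^2$, and the unit disc has energy $\eps_0$. By maximality, $\rho(y)\ge\rho(y_k)/2$ for $|y-y_k|\le w(y_k)/2$. So \eqref{EPS} bounds the rescaled maps in $H^2_{loc}(\R^2)$, and a subsequence converges to a nonconstant harmonic map of finite energy. If there is no line of symmetry, or if it escapes to infinity, this map has energy at most $8\pi-\delta$. Otherwise it is even about a line and has degree zero. Both cases contradict (F4).

Thus \eqref{EPS} applies at all points of $D_{1/2}$ with $\rho=c\min\{1,\|f\|_{L^2}^{-1}\}$. Summing over a cover with bounded overlap and using $\int_{D_2}|\nabla n|^2\le16\pi$ gives the estimate.
\end{proof}

\begin{Lem}\label{PAR}
Let $m$ be a weak solution and $0<t_0\le T$. Suppose that for some $r,\delta>0$ we have $\int_{\Omega\cap D_r(x_0)}|\nabla m(t)|^2\le8\pi-\delta$ for all $t\in[0,T]$ near $t_0$. Then $(x_0,t_0)$ is regular.
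\end{Lem}
\begin{proof}
By Lemma \ref{ELL}, in a chart there is a cylinder $Z$ about the point on which $\nabla^2m\in L^2$, $\nabla m\in L^4$ and
\begin{equation}\label{CH}
m_t=\gamma\big(A_m\Delta m+|\nabla m|^2m\big)+B_mu.
\end{equation}
We first show that $m$ is locally in $L^2W^{2,p}$ for some $p>2$. Let $v=\chi m$, where $\chi$ vanishes near the parabolic boundary of $Z$. Then
$$v_t-\gamma A_m\Delta v-\gamma(\p_jm\cdot\p_jv)m=g,\qquad|g|\le C(1+|\nabla m|+|u|)\mathbf 1_Z,$$
so $g\in L^2L^p$ for every finite $p$. Let $c=2\sup\gamma$, and let $S$ be the solution operator of $\p_t-c\Delta$ on $\R^2$ with zero initial data. The function $F=v_t-c\Delta v\in L^2L^2$ satisfies
\begin{equation}\label{FP}
F=g+\mathbf 1_Z\big[(\gamma A_m/c-I)\,c\Delta SF+\gamma(\p_jm\cdot\p_jSF)m\big].
\end{equation}
The matrix $\gamma A_m/c-I$ has squared norm at most $(1-\gamma/c)^2+(\gamma/c)^2$, which is uniformly less than one. The operator $c\Delta S$ has norm at most one on $L^2L^2$, and it is bounded on $L^2L^3$ by maximal regularity. By interpolation, the first operator in the bracket has norm less than one on $L^2L^2$ and on $L^2L^p$, for some $p\in(2,3)$.

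If $1/q=1/p-1/4$, then $\|\nabla e^{t\Delta}\|_{L^p\to L^q}\le Ct^{-3/4}$. The Hardy--Littlewood--Sobolev inequality in time shows that $\nabla S$ maps $L^2L^p$ to $L^4L^q$. So the second operator in the bracket has norm at most $C\|\nabla m\|_{L^4(Z)}$ on $L^2L^p$, and likewise on $L^2L^2$. This is small if $Z$ is short. Hence \eqref{FP} is a contraction on both spaces, and the Neumann series gives $F\in L^2L^p$. Thus $v\in L^2W^{2,p}$.

On a smaller cylinder, the function $b(t)=1+\|m(t)\|_{W^{2,p}}+\|u(t)\|_{H^1}$ is now square integrable and controls $\|\nabla m(t)\|_{L^\infty}$. Let $\delta_h$ be a spatial difference quotient, and put $w=\chi\delta_hm$ with a new cut-off. Apply $\delta_h$ to \eqref{CH} and use $|\nabla m|^2\le|\Delta m|$. Up to translations by $h$, the field $g_h=w_t-\gamma A_m\Delta w$ is bounded on the support of $\chi$ by a constant times
$$(1+|w|)(|\Delta m|+|u|)+|\nabla m|\,(|\nabla w|+|\delta_hm|)+|\delta_hu|+|\nabla\delta_hm|+|\delta_hm|.$$
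Since $H^1\subset L^{2p/(p-2)}$, we have $\|g_h\|_{L^2}\le Cb\,(1+\|w\|_{H^1})$. Testing with $w-\Delta w$ gives
$$\tfrac d{dt}\|w\|_{H^1}^2+(\inf\gamma)\|\Delta w\|_{L^2}^2\le Cb^2(1+\|w\|_{H^1}^2).$$
Gronwall's inequality bounds $w$ in $L^\infty H^1\cap L^2H^2$, and then $w_t$ in $L^2L^2$, uniformly in $h$. Letting $h\to0$ proves the lemma.
\end{proof}

\subsection{Global Existence}
\begin{Lem}\label{WS}
Let $m$ be dissipative, and let $\bar m$ be a regular solution on $[0,T']$ with the same data. Then $m=\bar m$ and $\nu_t=0$ on $[0,T']$.
\end{Lem}
\begin{proof}
Let $s$ be the largest time such that $m=\bar m$ on $[0,s]$. Inequality \eqref{DI} with $\varphi=1$ gives $\nu_t=0$ for $t\le s$. Suppose $s<T'$. As $\mu_s$ has no atoms, \eqref{E3} and Lemma \ref{ELL} give $m\in L^2(s,s';H^2)$ for some $s'\in(s,T']$. So $G=|\nabla m|+|\nabla\bar m|$ lies in $L^4(\Omega\times(s,s'))$. Test the equation for $v=m-\bar m$ with $v$, writing $m\times\Delta m=\p_j(m\times\p_jm)$. This gives
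\begin{align*}
\tfrac12\tfrac d{dt}\|v\|^2+\|\nabla v\|^2&\le C\int_\Omega\big(G|v||\nabla v|+(G^2+|u|)|v|^2\big)\\
&\le\tfrac12\|\nabla v\|^2+C\big(1+\|G\|_{L^4}^4+\|u\|^2\big)\|v\|^2.
\end{align*}
Hence $v=0$ on $[s,s']$, a contradiction.
\end{proof}

\begin{Lem}\label{STAB}
Let $m_n$ and $m$ be regular solutions on $[0,T]$, with $m_n(0)\rightharpoonup m(0)$ in $H^2$ and $u_n\rightharpoonup u$ in $\U$. Then $m_n$ is bounded in $\M$ and converges to $m$ in $C([0,T];H^1)$.
\end{Lem}
\begin{proof}
By Lemmas \ref{COMP} and \ref{WS}, $\mu^n_s\rightharpoonup|\nabla m(s)|^2dx$ for every $s$. Choose $r$ so that
$$\int_{\Omega\cap D_{2r}(x)}|\nabla m(s)|^2+Cr\sup_n\|u_n\|_\U^2\le1\qquad\text{for all }x,s.$$
Apply \eqref{E3} with $s$ in a fine finite partition of $[0,T]$, and with $x$ in a finite set for which the discs $D_r(x)$ cover $\Ob$. For large $n$ we obtain $\mu_t^n(D_r(x))\le2$ for all $t$. By Lemma \ref{ELL}, $\Delta m_n$ is bounded in $L^2(\Omega_T)$. Now \eqref{H2}, Gronwall's inequality and the equation bound $m_n$ in $\M$. The Aubin--Lions lemma gives the convergence.
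\end{proof}

\begin{proof}[Proof of Theorem \ref{GLOBAL}]\

\step1{Existence} First let $m_0\in H^1(\Omega;\Sp)$ be arbitrary. By (F5), approximate it in $H^1$ by data satisfying \eqref{IC}, and let $m_n$ be the maximal regular solutions. By \eqref{E3}, there are $r>0$ and $t_1\in(0,T)$, independent of $n$, such that $\mu^n_t(D_r(x))\le2$ for all $x$, as long as $t\le t_1$ and $m_n$ exists. If the maximal time $T_n$ were at most $t_1$, then $m_n$ would extend to a weak solution on $[0,T_n]$. It would be regular there by Lemma \ref{PAR}, and (F1) would continue it. So $T_n>t_1$, and Lemma \ref{COMP} gives a dissipative solution on $[0,t_1]$.

A dissipative solution on $[0,T']$ with $T'<T$ can therefore be prolonged by restarting from $m(T')$. Inequality \eqref{DI} persists because $\nu_{T'}\ge0$. A dissipative solution on $[0,T')$ extends to $T'$ by \eqref{E1} and lower semicontinuity, with $\nu_{T'}=0$. By Zorn's lemma there is a dissipative solution on $[0,T]$. Together with Lemma \ref{WS} this proves (i).

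\step2{The singular set} By (F1) and Lemma \ref{WS}, $\Sigma_0=\emptyset$. Let $t_0>0$, and let $\mu^*$ be a weak limit of $\mu_{s_k}$ with $s_k\uparrow t_0$. Suppose $\mu^*(\{x_0\})<8\pi$. Then \eqref{E3}, with $r$ small and then $s=s_k$ close to $t_0$, gives the hypothesis of Lemma \ref{PAR}. Thus every point of $\Sigma_{t_0}$ carries mass at least $8\pi$, and \eqref{E1} yields
$$8\pi\,\#\Sigma_{t_0}+\int_0^{t_0}\|m_t-u\|^2\le\Lambda.$$
If $8\pi\,\#\Sigma_{t_0}=\Lambda$, then $m_t=u$ on $(0,t_0)$, so $m\in C([0,t_0];H^1)$. Lemma \ref{PAR}, applied on $[0,t_0]$, shows that $m$ is regular there. Then $\Sigma_{t_0}=\emptyset$ by (F1) and Lemma \ref{WS}. This proves the strict inequality in (ii).

The set of singular times is closed because $\Sigma$ is compact. The function $\|\nabla m(t)\|$ is lower semicontinuous, so its points of continuity are dense. At such a time $m$ is continuous in $H^1$, and Lemma \ref{PAR} applies at every $x_0$. This proves (ii).

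\step3{The threshold} If $\Lambda\le8\pi$, then $\Sigma=\emptyset$, and uniqueness follows from Lemma \ref{WS}. The condition $\Lambda\le8\pi$ is closed under weak convergence in $H^2\times\U$. So a bounded sequence of such data with unbounded solutions would contradict Lemma \ref{STAB}.
\end{proof}

\section{Existence of Optimal Control}
\begin{proof}[Proof of Theorem \ref{EOC}]
By Theorem \ref{GLOBAL}(i), the control $u=0$ gives an admissible pair. Along a minimizing sequence the cost bounds $u_n$ in $\U$. So a subsequence converges weakly to some $u\in\U_{ad}$. By Lemma \ref{COMP}, the states converge along a further subsequence, in $C([0,T];L^2)$, to a dissipative solution with control $u$. The tracking terms converge and the control term is lower semicontinuous. Hence the limit is optimal. The last statement follows from Theorem \ref{GLOBAL}(iii).
\end{proof}

\section{First-Order Optimality Conditions}
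We need a linear estimate to prove regularity of the adjoint state. Write $H^{-1}=H^1(\Omega)^*$.
\begin{Lem}\label{LIN}
Let $n\in\M$, and let $b_j\in L^2H^2$ and $c\in L^2H^1$ be matrix fields. For every $g\in\U$ the problem
$$\xi_t-A_n\Delta\xi+b_j\p_j\xi+c\xi=g,\qquad\p_\eta\xi=0,\qquad\xi(0)=0$$
has a solution $\xi\in\M$ with
\begin{equation}\label{LE}
\|\xi\|_{L^\infty H^k}+\|\xi\|_{L^2H^{k+1}}\le C\|g\|_{L^2H^{k-1}},\qquad k=0,1,2.
\end{equation}
\end{Lem}
\begin{proof}
Use Galerkin's method with Neumann eigenfunctions, and test with $(I-\Delta)^k\xi$. Since $A_nv\cdot v=|v|^2$, the principal term is coercive. For $k=0,2$ an integration by parts also produces a term with $\nabla n$, and $\|\nabla n\|_{L^\infty}\le C\|n\|_{H^3}$. The lower-order terms obey
$$\|b_j\p_j\xi\|_{H^{k-1}}+\|c\xi\|_{H^{k-1}}\le C(\|b\|_{H^2}+\|c\|_{H^1})\|\xi\|_{H^k}.$$
Hence
$$\tfrac d{dt}\|\xi\|_{H^k}^2+\|\xi\|^2_{H^{k+1}}\le C\big(1+\|n\|_{H^3}^2+\|b\|_{H^2}^2+\|c\|_{H^1}^2\big)\|\xi\|_{H^k}^2+C\|g\|_{H^{k-1}}^2,$$
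with the norms defined by powers of $I-\Delta$. Gronwall's inequality gives \eqref{LE}. The equation then gives $\xi_t\in\U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{FOOC}]\

\step1{Rotating the state} Fix $\xi\in\mathcal X$ and a smooth scalar $\sigma$. Let $R(x,t)\in SO(3)$ be the exponential of the matrix $v\mapsto\eps\,\xi\times v$. With $\p_0=\p_t$, define vectors $a_i$ by $R^{-1}(\p_iR)v=a_i\times v$ for $i=0,1,2$. Then $a_i=\eps\p_i\xi+O(\eps^2)$ in every $C^k$ norm, and $a_1=a_2=0$ near $\Sigma$. Put $m^\eps=Rm$ and
$$u^\eps=R\Big[u+\tfrac12(a_0\times m-a_0)-2a_j\times\p_jm-(\p_ja_j)\times m-a_j\times(a_j\times m)+\eps\sigma m\Big].$$
We have $m\in L^\infty H^1$, and $m$ is of class $L^2H^2$ near the support of $\nabla\xi$. Therefore
\begin{equation}\label{EXP}
u^\eps=u+\eps(\mathcal L\xi+\sigma m)+O(\eps^2)\ \text{ in }\U,\qquad m^\eps=m+\eps\,\xi\times m+O(\eps^2)\ \text{ uniformly}.
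\end{equation}
By Lemma \ref{ELL}, for a.e.\ $t$ the map $m^\eps(t)$ lies in $H^2$ and satisfies the Neumann condition. The product rule gives
$$\Delta m^\eps+u^\eps=R\big[\Delta m+u+\tfrac12(a_0\times m-a_0)+\eps\sigma m\big],\qquad m^\eps_t=R(m_t+a_0\times m).$$
Since $B_mm=0$ and
\begin{equation}\label{BI}
\tfrac12B_m(h\times m-h)=h\times m\qquad\forall\,h\in\R^3,
\end{equation}
we obtain $m^\eps_t=B_{m^\eps}(\Delta m^\eps+u^\eps)$. Also $m^\eps(0)=m_0$. So $m^\eps$ is a weak solution with control $u^\eps$.

\step2{Invariance of the defect} We claim that $\D_{m^\eps}(\theta;s,t)=\D_m(\theta;s,t)$ for every $\theta$. By a partition of unity it suffices to treat two cases. If the support of $\theta$ misses $\Sigma$, both sides vanish. Suppose instead that $\nabla\xi=0$ near the support of $\theta$. There $\nabla m^\eps=R\nabla m$, the tension field of $m^\eps$ is $R\tau$, and $\nabla a_0=0$. The difference of the two sides is
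$$2\int_s^t\!\!\int_\Omega(a_0\times m)\cdot(\theta\tau+\p_j\theta\,\p_jm)=2\int_s^t\!\!\int_\Omega\big((m\times\tau)\cdot\theta a_0+(m\times\p_jm)\cdot\p_j(\theta a_0)\big),$$
which vanishes by \eqref{WF}. Hence $m^\eps$ is dissipative, with the same measures $\nu_t$ as $m$.

\step3{Multipliers} With $h=\mathcal L\xi+\sigma m$, define two linear forms of $(\xi,\sigma)$ by
$$I_0=\ell(\xi)+(u,h)_\U,\qquad I_1=(u,h)_{L^2(\Omega_T)}.$$
By \eqref{EXP},
$$\J(m^\eps,u^\eps)=\J(m,u)+\eps I_0+O(\eps^2),\qquad\|u^\eps\|^2_{L^2(\Omega_T)}=\|u\|^2_{L^2(\Omega_T)}+2\eps I_1+O(\eps^2).$$
If the constraint is inactive, optimality gives $I_0\equiv0$, and we take $(\lambda_0,\lambda_1)=(1,0)$. If it is active, the range of $(I_0,I_1)$ is a subspace of $\R^2$ that misses the open negative quadrant. Separation gives $\lambda_0I_0+\lambda_1I_1\equiv0$ with nonnegative multipliers, not both zero, and we normalize $\lambda_0\in\{0,1\}$. Define $\psi$ by \eqref{GRAD}. Then \eqref{ADJ} holds. So does \eqref{VI}, because $\lambda_1(u,v-u)_{L^2(\Omega_T)}\le0$ for $v\in\U_{ad}$.

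Let $V(E)$ be the value of (DOCP), defined also for $E=0$. It is nonincreasing, hence differentiable almost everywhere. For $E>2V(0)$ the constraint is inactive. Suppose that $V$ is differentiable at $E$ and that $\lambda_0=0$. Then $I_1\equiv0$, so
$$\J(m^\eps,u^\eps)\ge V(E+C\eps^2)\ge\J(m,u)-C'\eps^2.$$
Thus $I_0\equiv0$, and we may use the multipliers $(1,0)$ instead. This proves (i).

\step4{Regularity of the adjoint state} All test fields in this step have support disjoint from $\Sigma$. On such supports, multiplication by $m$ is bounded on $\U$. By \eqref{ADJ} with $\xi=0$ and density, $\langle\psi,y\rangle$ depends only on $P_my$. Put $\langle\Psi,h\rangle=\frac12\langle\psi,h\times m-h\rangle$. This depends only on $P_mh$, and \eqref{BI} gives
\begin{equation}\label{PSI}
\langle\psi,y\rangle=\langle\Psi,m\times B_my\rangle.
\end{equation}
Again by \eqref{BI}, $m\times B_m\mathcal L\xi=P_m\mathcal P\xi$, where
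$$\mathcal P\xi=\xi_t-A_m\Delta\xi+m\times B_m(\xi\times u-2\p_j\xi\times\p_jm).$$
So \eqref{ADJ} becomes $\langle\Psi,\mathcal P\xi\rangle=\lambda_0\ell(\xi)$.

Let $\chi$ be a smooth cut-off with $\p_\eta\chi=0$ and support disjoint from $\Sigma$. Choose $n\in\M$ equal to $m$ near that support. With $m$ replaced by $n$, the operator $\mathcal P$ has the form of Lemma \ref{LIN}. Given $g\in\U$, let $\xi$ be the solution from that lemma. It is a limit in $\M$ of smooth fields with the same initial and boundary conditions, by eigenfunction expansion and smoothing in time. So $\chi\xi$ is an allowed test field, and
\begin{equation}\label{DUAL}
\langle\chi\Psi,g\rangle=\lambda_0\ell(\chi\xi)-\langle\Psi,[\mathcal P,\chi]\xi\rangle.
\end{equation}
The commutator is of first order in $x$, and \eqref{LE} yields
$$|\ell(\chi\xi)|\le C\|g\|_{L^2H^{-1}},\qquad\|[\mathcal P,\chi]\xi\|_{L^2H^k}\le C\|g\|_{L^2H^{k-1}},\quad k=0,1.$$
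The case $k=1$ shows that $\chi\Psi\in L^2L^2$ for every such $\chi$. With this information, the case $k=0$ shows that $\chi\Psi\in L^2H^1$. By \eqref{PSI}, statement (ii) holds with $\phi=\Psi\times m$.

\step5{Regular states} If $\Sigma=\emptyset$, take $\chi=1$ in \eqref{DUAL}. We see that for given $\lambda_0$, equation \eqref{ADJ} has at most one solution in $\U^*$. If $\lambda_0=0$, then $\psi=0$ and $\lambda_1u=0$. This is impossible, since then $\lambda_1>0$ and $\|u\|^2_{L^2(\Omega_T)}=E>0$. So $\lambda_0=1$.

Differentiating the equation for $(m^\eps,u^\eps)$ at $\eps=0$ shows that $z=\xi\times m$ solves the linearized equation with increment $\mathcal L\xi+\sigma m$. Let $\phi$ solve \eqref{AP}. By (F2), the field $B_m^T\phi=\phi\times m+m\times(\phi\times m)$ satisfies \eqref{ADJ}. Hence it equals $\psi$, which proves (iii).
\end{proof}

\section{Sharpness of the Threshold}\label{SSH}
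\subsection{Blow-up on the Disc}
Let $\Omega=D$ be the unit disc and $u=0$. We consider maps that commute with rotations about the $e_3$-axis and equal $-e_3$ at the origin. Regular solutions keep these properties, by uniqueness and continuity. We identify such a map with its restriction $m(r)$ to the positive $x_1$-axis. In this subsection $\|\cdot\|$ is the norm of $L^2((0,1),r\,dr)$.

Put $\kappa=1+i$ and
$$M=m_1+im_2,\qquad f=\frac M{1+m_3},\qquad F=\frac{(1+m_3)M}4=\frac f{(1+|f|^2)^2},\qquad Q=m_r-\frac1rP_me_3.$$
For tangent vectors $v$ define $\beta(v)=\frac14[(1+m_3)(v_1+iv_2)-Mv_3]$. Then $\beta(m\times v)=i\beta(v)$. Where $m\neq-e_3$, we have
$$\beta(v)=\frac{df(v)}{(1+|f|^2)^2},\qquad|v|=\frac{2|df(v)|}{1+|f|^2},\qquad df(Q)=f_r+\frac fr.$$
Direct differentiation gives
\begin{equation}\label{ID1}
\p_rm_3=Q_3+\frac{|M|^2}r,\qquad\p_rM=Q_1+iQ_2-\frac{m_3M}r,\qquad\tau=P_mQ_r+\frac{1-m_3}rQ.
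\end{equation}
Insert these formulas and $Q_r=P_mQ_r-(|Q|^2+Q_3/r)m$ into $\p_r\beta(Q)$. The result is $\p_r\beta(Q)=\beta(\tau)-\frac14M|Q|^2$. Since $m_t=A_m\tau$, this gives the identity on which the proof rests:
\begin{equation}\label{ID2}
F_t-\tfrac12M\p_tm_3=\beta(m_t)=\kappa\,\p_r\beta(Q)+\tfrac\kappa4M|Q|^2.
\end{equation}
For a.e.\ $t$ we have $m(t)\in H^3(D)\subset C^{1,1/2}$. The field $Q=\p_1m-m\times\p_2m$ then vanishes at the origin by symmetry, so $|Q|\le C_tr^{1/2}$. At $r=1$ the Neumann condition gives $\beta(Q)=F$.

Let $J_0,J_1$ be the Bessel functions and let $k>0$ satisfy $J_1'(k)=0$. Fix a smooth $\chi(r)\ge0$ equal to $1$ near $0$ and to $0$ near $1$. For $a>0$ and $\omega\in\R/2\pi\mathbb Z$, define $m_0$ by
\begin{equation}\label{DATA}
f_0(r)=aJ_1(kr)+a^2e^{i\omega}\chi(r)/r.
\end{equation}
Near the origin, the reciprocal of the stereographic coordinate of $m_0$ is $(x_1-ix_2)/(a^2e^{i\omega}+arJ_1(kr))$. So $m_0$ is smooth in $(x,\omega)$ and satisfies \eqref{IC}.

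\begin{Pro}\label{BLOW}
Let $T>0$. For every sufficiently small $a$ there is an $\omega$ such that the solution with data \eqref{DATA} and $u=0$ is not regular on $[0,T]$. Moreover, $\int_D|\nabla m_0|^2=8\pi+O(a^2)$.
\end{Pro}
\begin{proof}
The data contain a small bubble with phase $\omega$. We show that if all these solutions were regular, the phase at time $T$ would be almost independent of $\omega$.

\step1{Energy estimates} These estimates hold on any subinterval $[0,T']$ on which the solution is regular, with constants depending only on $T$. By \eqref{ID1},
$$\frac1{2\pi}\int_D|\nabla m|^2=4+\|Q\|^2-|m(1)-e_3|^2.$$
For the data, $\|Q\|+\|m_0-e_3\|+|m_0(1)-e_3|\le Ca$. This proves the last statement of the proposition. The energy identity becomes
\begin{equation}\label{EN}
\|Q(t)\|^2-|m(1,t)-e_3|^2+\int_0^t\|m_t\|^2=\|Q(0)\|^2-|m_0(1)-e_3|^2.
\end{equation}
Since $|m_r|\le|Q|+|m-e_3|/r$, the trace inequality on $[\frac12,1]$ gives $|m(1)-e_3|^2\le\frac12\|Q\|^2+C\|m-e_3\|^2$. Combining this with $\frac d{dt}\|m-e_3\|^2\le2\|m-e_3\|\|m_t\|$ and Gronwall's inequality, we get
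\begin{equation}\label{B1}
\sup_t\big(\|Q\|^2+\|m-e_3\|^2\big)+\int\|m_t\|^2dt\le Ca^2.
\end{equation}
Next, square the last formula in \eqref{ID1} and integrate. The cross term is
$$\int_0^1(1-m_3)\p_r|Q|^2dr\ge\int_0^1\p_rm_3\,|Q|^2dr\ge-\int_0^1|Q|^3dr.$$
Let $N^2=\|Q\|^2+\|\p_r|Q|\|^2$, a multiple of the squared $H^1(D)$ norm of $|Q|$. Then $N^2\le\|Q\|^2+\|\tau\|^2+\int_0^1|Q|^3dr$. Integration by parts and the trace and Ladyzhenskaya inequalities give
$$\int_0^1|Q|^3dr\le|Q(1)|^3+3\int_0^1|Q|^2\big|\p_r|Q|\big|\,r\,dr\le C\|Q\|N^2\le CaN^2.$$
For small $a$ this term is absorbed. Also $\int_0^1|Q|^2dr\le CN^2$, because $1/|x|\in L^{3/2}(D)$. As $2|\tau|^2=|m_t|^2$, we conclude that
\begin{equation}\label{B2}
\iint|Q|^2\,dr\,dt\le Ca^2.
\end{equation}

From now on suppose, for contradiction, that along a sequence $a\to0$ the solutions are regular on $[0,T]$ for all $\omega$. The limits below hold for any choice $\omega=\omega(a)$, and hence uniformly in $\omega$.

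\step2{The linear limit} By \eqref{B1}, $(m-e_3)/a$ is bounded in $L^\infty H^1(\delta,1)\cap H^1(0,T;L^2(\delta,1))$ for each $\delta>0$. So along a subsequence $f/a\to g$ uniformly on $[\delta,1]\times[0,T]$, for each $\delta$. Put $s=g_r+g/r$. By \eqref{B1}, $g$, $s$ and $g_t$ lie in $L^2(r\,dr\,dt)$. Integrate \eqref{ID2} over $(r,1)$, divide by $a$ and pass to the limit. This gives
$$g_t=\kappa s_r,\qquad s(1,t)=g(1,t),\qquad g(r,0)=J_1(kr).$$
This problem has at most one solution in that class. Indeed, $(rg)_r=rs$ and $g\in L^2(r\,dr)$ force $rg=\int_0^rr's\,dr'$. Hence $|g(r)|\le\|s\|/\sqrt2$. Since $\liminf_{r\to0}r|s|=0$, there is no boundary term at the origin, and
$$\tfrac12\tfrac d{dt}\|g\|^2=|g(1)|^2-\|s\|^2\le0.$$
The same applies to the difference of two solutions. Therefore the whole sequence converges, and
$$g=e^{-\kappa k^2t}J_1(kr),\qquad s=ke^{-\kappa k^2t}J_0(kr).$$
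For this solution, $\|s(t)\|^2-|g(1,t)|^2+\int_0^t\|g_t\|^2$ is constant. Divide \eqref{EN} by $4a^2$. The boundary terms converge, and so does the initial term, by dominated convergence. Thus
$$\frac1{4a^2}\Big(\|Q(T)\|^2+\int_0^T\|m_t\|^2\Big)\to\|s(T)\|^2+\int_0^T\|g_t\|^2.$$
Lower semicontinuity on $[\delta,1]$ now shows that almost no dissipation occurs near the origin:
\begin{equation}\label{B3}
\limsup_{a\to0}\frac1{a^2}\int_0^T\!\!\int_0^\delta|m_t|^2\,r\,dr\,dt\le C\delta^2.
\end{equation}

\step3{The mass collected at the origin} The energy bounds $\|M/r\|$, and $\|M\|\le Ca$. Hence
$$\int_0^1|M||m_t|\,dr\le C\Big(\int_0^\delta|m_t|^2r\,dr\Big)^{1/2}+\frac{Ca}\delta\|m_t\|.$$
By \eqref{B1} and \eqref{B3}, the time integral of the left side is $o(a)$. Integrate \eqref{ID2} over $(0,1)\times(0,T)$ and use \eqref{B2}:
$$\frac1a\Big[\int_0^1F\,dr\Big]_0^T\to\kappa\int_0^Tg(1,t)\,dt.$$
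The function $F$ is bounded and Lipschitz in $f$. So $a^{-1}\int_0^1F(r,0)\,dr\to\int_0^1g(r,0)\,dr$, with error $O(a|\log a|)$. For the linear solution,
$$\Big[\int_0^1g\,dr\Big]_0^T=\kappa\int_0^T\big(g(1,t)-s(0,t)\big)\,dt.$$
Subtracting, and using the uniform convergence on $[\delta,1]$, we obtain for each $\delta>0$
\begin{equation}\label{MASS}
\frac1a\int_0^\delta F(r,T)\,dr\to c_T+\int_0^\delta g(r,T)\,dr,\qquad c_T=\frac{1-e^{-\kappa k^2T}}k\ne0.
\end{equation}

\step4{The phase} Let $\rho(\omega,t)$ be the largest zero of $m_3$, and put $\Theta(\omega,t)=M(\rho)$, a complex number of modulus one. By Step 2, $\rho\to0$ uniformly. From \eqref{DATA}, $\Theta(\omega,0)=e^{i\omega}+O(a)$.

On $[\rho,1]$ we have $|f|\le1$, so $|(rf)_r|\le r|Q|$. Consequently
\begin{equation}\label{PROF}
|f(r)-\rho\Theta/r|\le\|Q\|\le Ca,\qquad\rho\le r\le1.
\end{equation}
Taking $r=\delta$ gives $\rho\le C\delta a$ for small $a$, with $C$ independent of $\delta$. When $f=\rho\Theta/r$, the value of $F$ is a positive multiple of $\Theta$. So by \eqref{PROF}, $\int_0^\delta F\,dr$ lies within $C\delta a$ of the ray $\R_+\Theta$. Compare this with \eqref{MASS} and let $\delta\to0$. We find that $\Theta(\omega,T)\to c_T/|c_T|$.

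Since $\Theta$ need not be continuous, we replace it by $Z(\omega,t)=\int_0^1M|M|\,dr/r$. This integral depends continuously on $m\in H^1(D)$, so $Z$ is continuous by Lemma \ref{STAB}. In the variable $y=\log(r/\rho)$ we have
$$m_y=P_me_3+rQ,\qquad\int|rQ|^2dy\le Ca^2.$$
By Gronwall's inequality, $M-\Theta\operatorname{sech}y$ and $m_3-\tanh y$ tend to zero uniformly on $|y|\le L$, for each $L$. Since $|Q_3|\le|M||Q|$, formula \eqref{ID1} gives $|M|^2\le2\p_ym_3+|rQ|^2$. Hence
$$\int_{|y|>L}|M|^2dy\le4(1-\tanh L)+o(1).$$
Therefore $Z-2\Theta\to0$, uniformly in $(\omega,t)$.

For small $a$, then, $Z$ is a homotopy of loops in $\mathbb C\setminus\{0\}$. The loop at $t=0$ has winding number one, and the loop at $t=T$ has winding number zero. This contradiction proves the proposition.
\end{proof}

\subsection{Non-existence of Regular Optimal Pairs}
\begin{proof}[Proof of Theorem \ref{SHARP}]
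(i) Apply Proposition \ref{BLOW} on $[0,T_0]$ with $a$ small, and let $T\le T_0$ be the maximal time of the resulting solution $m^*$. By (F1), $m^*$ is not regular on $[0,T]$. It extends to a dissipative solution on $[0,T]$, as in Step 1 of the proof of Theorem \ref{GLOBAL}. Take $m_d=m^*$ and $m_\Omega=m^*(T)$. Then $\J(m,u)=0$ exactly when $(m,u)=(m^*,0)$. So this pair is the unique solution of (DOCP), and no regular pair has cost zero.

Let $\zeta(t)=\min\{2t/T,1\}$. For small $\delta>0$ put $m^\delta(t)=m^*(t-\delta\zeta(t))$, and let $\tau^\delta$ be its tension field. By \eqref{EQ}, $m^\delta$ is a regular solution on $[0,T]$ with control $u^\delta=-\delta\zeta'\tau^\delta$. This control vanishes for $t>T/2$, so $\|u^\delta\|_\U=O(\delta)$. Also $m^\delta\to m^*$ in $C([0,T];L^2)$. Thus these pairs are admissible for small $\delta$, and their cost tends to zero.

(ii) Take $m^*$ as above with $T_0=1$, and call its maximal time $T_*$. By Theorem \ref{GLOBAL}(ii), its singular set at time $T_*$ is finite. It is also invariant under rotations, so it is the origin. On $\frac14\le r\le1$, estimate \eqref{B1} bounds $m^*-e_3$ by $Ca$ in $L^\infty H^1$ and in the supremum norm. By Lemma \ref{ELL}, $\nabla^2m^*$ is $O(a)$ in $L^2L^2$ on $\frac12\le r\le1$.

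Multiply the stereographic coordinate of $m^*$ by a radial cut-off equal to $1$ for $r\le\frac12$ and to $0$ for $r\ge\frac34$. Extend the resulting map $\tilde m$ by $e_3$. Before time $T_*$ it solves the equation with the control
$$\tilde u=\tfrac12(\tilde m_t-\tilde m\times\tilde m_t)-\Delta\tilde m-|\nabla\tilde m|^2\tilde m.$$
This control is supported in $\frac12\le r\le\frac34$. It belongs to $L^2(0,T_*;H^1)$, and its $L^2L^2$ norm is $O(a)$. We extend it by zero after $T_*$. Then $\Lambda\le8\pi+Ca^2$.

The scaling $\tilde m(x/R,t/R^2)$, $R^{-2}\tilde u(x/R,t/R^2)$ preserves the equation and $\Lambda$. After a translation, we may therefore place the disc inside $\Omega$ and arrange $R^2T_*\le T$. By uniqueness, a regular solution on $[0,T]$ would agree with the rescaled $\tilde m$ up to its singular time. This is impossible.
\end{proof}

\end{document}
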